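\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\Z{\mathbb{Z}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf On Convex-Concave Line Sum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of choosing a $(0,1)$-matrix of least cost when each row and each
column is charged a convex or a concave function of its sum. For any mixture of convex and concave
column functions, the problem is strongly polynomial if the row functions are convex or the row
sums are prescribed. With concave row functions and such a mixture it is strongly NP-hard.
More generally, we prove a dichotomy for degree sequence optimization over the blow-ups of any
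connected pattern having both convex and concave nodes: it is polynomial if the pattern is bipartite
and its concave nodes all have the same neighbors, and strongly NP-hard otherwise.
Finally, with convex rows, concave columns and a prescribed number of ones, the matrix problem
is polynomially equivalent to minimum weight exact matching in bipartite graphs.
\end{abstract}

\section{Introduction}

We write $[n]:=\{1,\dots,n\}$, and denote the sums of row $i$ and of column $j$ of a matrix $A$ by
$r_i(A)$ and $c_j(A)$. The {\em increments} of a function $f$ on an interval of integers are the
numbers $f(x)-f(x-1)$. It is {\em convex} if they are nondecreasing and {\em concave} if they are
nonincreasing. All functions are given by their tables of values. Our subject is the following problem.

\vskip.2cm\noindent{\bf Line Sum Optimization.}
The input consists of row functions $g_1,\dots,g_m:\{0,\dots,n\}\to\Z$ and column functions
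$f_1,\dots,f_n:\{0,\dots,m\}\to\Z$. Minimize
$\sum_i g_i(r_i(A))+\sum_j f_j(c_j(A))$ over all $A\in\{0,1\}^{m\times n}$.

\vskip.2cm
In {\em column sum optimization} the row functions are replaced by constraints $r_i(A)=r_i$.
As an example, take row sums $(4,3,1,1)$, two convex functions $f_1(x)=f_2(x)=(x-3)^2$, and two
concave functions $f_3(x)=\min\{2x,3\}$ and $f_4(x)=x(4-x)$. The least cost is $4$, attained by
$$A=\begin{pmatrix}1&1&1&1\\1&1&0&1\\0&0&0&1\\0&0&0&1\end{pmatrix}.$$

Onn \cite{Onn} solved column sum optimization in polynomial time for identical functions and for
bounded row sums, and conjectured that line sum optimization is polynomial in general. (His
formulation also prescribes the number of ones; we follow \cite{KO,OnnH} in leaving it free, and
return to this below.) Kouteck\'y and Onn \cite{KO} solved the case of one common row function and
one common column function. Recently Onn refuted the conjecture, unless P$=$NP, using column functions that
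are neither convex nor concave \cite{OnnH}. The problem is polynomial if all functions are convex
\cite{AS,DO}, and also if all are concave \cite{OnnC}. These two algorithms use matchings and
submodular minimization respectively, and neither allows the two shapes together.
We settle the cases in which both occur.

\begin{theorem}\label{main}
Consider inputs in which each column function is convex or concave.
\begin{enumerate}
\item With convex row functions, line sum optimization is solvable in strongly polynomial time.
So is column sum optimization, for arbitrary row sums.
\item With concave row functions, line sum optimization is strongly NP-hard.
\end{enumerate}
\end{theorem}

By transposition this completes the following table, where {\em mixed} means that each function
may have either shape, and the entries without a reference are new.
\begin{center}
\begin{tabular}{l|ccc}
& convex columns & concave columns & mixed columns\\ \hline
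convex rows & polynomial \cite{AS,DO} & polynomial & polynomial\\
concave rows & polynomial & polynomial \cite{OnnC} & NP-hard\\
mixed rows & polynomial & NP-hard & NP-hard
\end{tabular}
\end{center}
In particular, column sum optimization is polynomial for arbitrary quadratic functions.

\vskip.2cm
Line sum optimization is the case $H=K_{m,n}$ of {\em degree sequence optimization}. Here one is
given a graph $H$ with a function $f_v$ at each vertex, and seeks a spanning subgraph $G$ minimizing
$\sum_v f_v(d_v(G))$, where $d_v(G)$ is the degree of $v$ in $G$. The convex and concave algorithms
cited above work over every $H$. Deza and Onn \cite{DO} showed, however, that the problem is
NP-hard over bipartite graphs with one convex side and one concave side. So the first part of
Theorem \ref{main} must use some property of $K_{m,n}$ beyond being bipartite. The next theorem identifies it.

\begin{theorem}\label{twins}
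Degree sequence optimization is solvable in strongly polynomial time when $H$ is bipartite,
the functions are concave on a set $T$ of vertices which all have the same neighbors,
and the functions are convex at all other vertices.
\end{theorem}

The algorithm solves a single assignment problem, whose costs are computed from ranks in a matroid.
It applies to other matroids too, see Lemma \ref{assign}.

\vskip.2cm
For graphs made of complete blocks there is no further tractable case, unless P$=$NP. A {\em pattern} is a finite
graph $\Gamma$, loops allowed, in which each node is labeled convex or concave. A {\em blow-up} of
$\Gamma$ replaces each node by a possibly empty class of vertices. Two distinct vertices are adjacent
when their nodes are, so that a loop produces a clique. In {\em degree sequence optimization
over $\Gamma$}, the graph $H$ is any blow-up of $\Gamma$, and each $f_v$ has the shape named by the
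label of its node. The components of $\Gamma$ give independent problems, so we take $\Gamma$ connected.

\begin{theorem}\label{dichotomy}
Degree sequence optimization over a connected pattern $\Gamma$ is polynomial if
\begin{enumerate}
\item all nodes are convex, or
\item all nodes are concave, or
\item $\Gamma$ is bipartite (hence loopless) and all concave nodes have the same neighbors.
\end{enumerate}
For every other connected pattern it is strongly NP-hard.
\end{theorem}

The first two cases are those of \cite{AS,DO} and \cite{OnnC}; the third case and the hardness are
new. Two adjacent nodes with loops, one of each label, show that the problem with mixed functions is
strongly NP-hard over complete graphs. Hardness over complete graphs was shown in \cite{OnnH} for
arbitrary functions, while identical functions give a polynomial problem \cite{DLMO}.

\vskip.2cm
We finally prescribe the number of ones, as in \cite{Onn}. In {\em minimum weight exact matching}
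we are given a bipartite graph whose edges have integer weights and are colored red or blue, and an
integer $\kappa$. We must find a lightest perfect matching with exactly $\kappa$ red edges, or report
that there is none. Without weights this is the exact matching problem of \cite{PY}, which was
observed in \cite{DO} to be a case of degree sequence optimization over general graphs.

\begin{theorem}\label{exact}
Line sum optimization with convex row functions, concave column functions and a prescribed number
of ones is polynomially equivalent to minimum weight exact matching in bipartite graphs.
It is solvable in randomized polynomial time when the absolute values of the functions are
bounded by a polynomial in $m+n$.
\end{theorem}

With the number of ones prescribed, the all-convex entry of the table stays polynomial \cite{AS},
and the hard entries stay hard, since one can try every number. We do not settle this variant when all
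functions are concave, nor when one side is convex and the other is mixed.

\section{Proof of the polynomial cases}\label{sec:alg}

It is convenient to pass to orientations. Let $H$ be bipartite with sides $U_0,U_1$. Given a subgraph
$G$, direct its edges into $U_1$ and all other edges of $H$ into $U_0$. This is a bijection between
spanning subgraphs and orientations. The indegree $x_v$ equals $d_v(G)$ on $U_1$ and $d_v(H)-d_v(G)$ on $U_0$,
and reflecting a function preserves its shape. So over bipartite graphs we may work with the
{\em orientation problem}: minimize $\sum_v f_v(x_v)$ over the indegree vectors $x$ of orientations of $H$.

\vskip.2cm
We solve a more general problem. Let $M$ be a matroid with rank function $\rk$ on a set
$E=\biguplus_{v\in V}E_v$ of {\em tokens}, and let $V=W\uplus T$. For $S\subseteq V$ put
$E_S:=\bigcup_{v\in S}E_v$. We assume:
\begin{itemize}
\item[(a)] whether a set $I$ is independent depends only on the numbers $|I\cap E_v|$, $v\in V$;
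\item[(b)] for $X\subseteq E_W$ and $S\subseteq T$, the rank $\rk(X\cup E_S)$ depends only on $X$ and $|S|$.
\end{itemize}
The {\em cost} of a basis $B$ is $\sum_v f_v(|B\cap E_v|)$, where $f_v:\{0,\dots,|E_v|\}\to\Z$ is convex
for $v\in W$ and concave for $v\in T$. We use the greedy algorithm in the following form.

\begin{proposition}[\cite{Edm}]\label{greedy}
Give each token a price from among $\theta_1<\dots<\theta_L$, and let $F_l$ be the set of tokens of price at
most $\theta_l$. The greedy algorithm finds a basis of least total price, which has exactly $\rk(F_l)$ tokens
in each $F_l$. Consequently the least price of a basis is
$$\theta_L\rk(E)-\sum_{l=1}^{L-1}(\theta_{l+1}-\theta_l)\rk(F_l)\ .$$
\end{proposition}

Two standard devices enter the next proof: pricing tokens by the increments of a convex function, and
writing a concave function as a minimum of affine functions. They leave exponentially many
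choices of affine functions. The point is that (b) makes the best choice an assignment problem.

\begin{lemma}\label{assign}
Under {\rm(a)} and {\rm(b)}, a basis of least cost can be found with a number of independence tests
and arithmetic operations polynomial in $|E|+|V|$, on numbers of polynomial bit length.
\end{lemma}

\begin{proof}
Assume $E\neq\emptyset$ and let $t:=|T|$. Let $\theta_1<\dots<\theta_L$ be all the distinct increments of all
the functions, and put $\delta_l:=\theta_{l+1}-\theta_l>0$. For $j\in T$ and $h\in[L]$ put
$\beta_{j,h}:=\max_x\,(f_j(x)-\theta_hx)$. At each point of its domain, the concave function $f_j$
has a supporting line whose slope is one of the $\theta_h$. Therefore
\begin{equation}\label{affine}
f_j(x)=\min_{h\in[L]}\,(\theta_hx+\beta_{j,h})\ .
\end{equation}
For a map $\lambda:T\to[L]$, let $\Phi(\lambda)$ be the least cost of a basis after each $f_j$, $j\in T$, is
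replaced by $\theta_{\lambda(j)}x+\beta_{j,\lambda(j)}$. By \eqref{affine}, the optimal value we seek is
$\min_\lambda\Phi(\lambda)$.

\vskip.2cm
We first evaluate $\Phi(\lambda)$. For $v\in W$ give the $i$-th token of $E_v$ the price $f_v(i)-f_v(i-1)$.
For $j\in T$ give every token of $E_j$ the price $\theta_{\lambda(j)}$. By (a), a basis remains a basis
when its tokens in $E_v$ are replaced by equally many initial tokens of $E_v$. By convexity this does not
raise its price. Hence $\Phi(\lambda)$ is the least price of a basis plus
$\sum_{v\in W}f_v(0)+\sum_{j\in T}\beta_{j,\lambda(j)}$.

Let $X_l$ be the set of tokens in $E_W$ of price at most $\theta_l$; it does not depend on $\lambda$.
By (b) we can define
$$R_l(k):=\rk(X_l\cup E_S)\quad\mbox{for any }S\subseteq T\mbox{ with }|S|=k\ ,\qquad
\Delta_l(k):=R_l(k)-R_l(k-1)\ .$$
Let $S_l:=\{j\in T:\lambda(j)\leq l\}$. Then $F_l=X_l\cup E_{S_l}$, and Proposition \ref{greedy} gives
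\begin{equation}\label{levels}
\Phi(\lambda)=C+\sum_{j\in T}\beta_{j,\lambda(j)}-\sum_{l=1}^{L-1}\delta_l\sum_{k=1}^{|S_l|}\Delta_l(k)\ ,
\end{equation}
where $C:=\sum_{v\in W}f_v(0)+\theta_L\rk(E)-\sum_{l<L}\delta_lR_l(0)$ does not depend on $\lambda$.

\vskip.2cm
We next separate the last term of \eqref{levels} over $T$. For $0<k<t$ take two $k$-subsets $S,S'$ of $T$
with $k-1$ common elements. Submodularity of the rank, applied to $X_l\cup E_S$ and $X_l\cup E_{S'}$,
gives $R_l(k+1)+R_l(k-1)\leq2R_l(k)$. So $\Delta_l(1)\geq\dots\geq\Delta_l(t)$, and every bijection
$\pi:T\to[t]$ satisfies
\begin{equation}\label{sorted}
\sum_{j\in S_l}\Delta_l(\pi(j))\ \leq\ \sum_{k=1}^{|S_l|}\Delta_l(k)\qquad\mbox{for all }l\ .
\end{equation}
If $\pi$ lists $T$ in nondecreasing order of $\lambda$, then $\pi(S_l)=\{1,\dots,|S_l|\}$ for every $l$,
and all the inequalities \eqref{sorted} are tight at once. It follows that
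\begin{equation}\label{separated}
\Phi(\lambda)=C+\min_\pi\sum_{j\in T}
\Big(\beta_{j,\lambda(j)}-\sum_{l=\lambda(j)}^{L-1}\delta_l\,\Delta_l(\pi(j))\Big)\ .
\end{equation}
Now minimize over $\lambda$ and exchange the two minima. For fixed $\pi$ the values $\lambda(j)$ can be
chosen independently of one another, and so
\begin{equation}\label{formula}
\min_\lambda\Phi(\lambda)=C+\min_\pi\sum_{j\in T}w_{j,\pi(j)}\ ,\qquad
w_{j,k}:=\min_{h\in[L]}\Big(\beta_{j,h}-\sum_{l=h}^{L-1}\delta_l\,\Delta_l(k)\Big)\ .
\end{equation}

The algorithm computes the $L(t+1)$ ranks $R_l(k)$, where $L\leq|E|$, and then the matrix $(w_{j,k})$.
It finds an optimal $\pi$ in \eqref{formula} by the Hungarian method, which is strongly polynomial
\cite{Sch}. It lets $\lambda(j)$ be an index $h$ attaining $w_{j,\pi(j)}$. By \eqref{separated} this
$\lambda$ minimizes $\Phi$. Finally it finds a basis attaining $\Phi(\lambda)$ by the greedy algorithm.
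By \eqref{affine} the true cost of that basis is at most $\Phi(\lambda)$, so it is optimal.
All numbers involved have polynomial bit length.
\end{proof}

\begin{proof}[Proof of Theorem \ref{twins}]
Give each vertex $v$ a set $E_v$ of $d_v(H)$ tokens. Call a set of tokens independent if they can be
matched to distinct edges of $H$, each token of $v$ to an edge containing $v$. This is a transversal
matroid, in which independence is tested by bipartite matching, and its rank is the number of edges of $H$.
Given a basis and such a matching, direct each edge to the owner of its token. Thus the vectors
$(|B\cap E_v|)_v$ of bases $B$ are exactly the indegree vectors of orientations.
Condition (a) is clear. Condition (b) holds because every permutation of $T$, with the other vertices
fixed, is an automorphism of $H$. So Lemma \ref{assign} solves the orientation problem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 1]
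Apply Theorem \ref{twins} to $K_{m,n}$, with $T$ the set of columns whose functions are concave.
Row sums $r_i\in\{0,\dots,n\}$ are enforced by the convex functions $g_i(x):=K|x-r_i|$, where
$K:=1+\sum_j(\max f_j-\min f_j)$.
\end{proof}

For the orientation problem itself, the proof used only the automorphisms and did not need $H$ to be bipartite.
With $H=K_n$ it finds an optimal tournament when each player is charged a convex or a concave
function of his or her score.

\section{Proof of the dichotomy}

The third case of Theorem \ref{dichotomy} follows from Theorem \ref{twins}, so only hardness remains.
We begin by reducing it to bipartite patterns. The {\em double cover} $\Gamma'$ of $\Gamma$ has two
nodes $(a,0),(a,1)$ for each node $a$, both with the label of $a$. Its edges join $(a,0)$ to $(b,1)$ whenever
$a,b$ are adjacent in $\Gamma$. The next lemma adapts the passage from $K_{m,n}$ to a complete graph in \cite{OnnH}.

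\begin{lemma}\label{cover}
If the problem over $\Gamma'$ is strongly NP-hard then so is the problem over $\Gamma$.
\end{lemma}

\begin{proof}
Take an instance on a blow-up $H'$ of $\Gamma'$, with sides $U_0,U_1$. Uniting the classes of $(a,0)$ and
$(a,1)$ for each $a$ defines a blow-up $H$ of $\Gamma$, whose edges between $U_0$ and $U_1$ are exactly those of $H'$.
Extend each $f_v$ to $\Z$ by repeating its first and last increments, or as a constant if its domain is a
point. This preserves its shape. Let $K$ be a positive integer exceeding all increments in absolute value.
For $v\in U_0$ let $k_v$ be the number of its $H$-neighbors in $U_0$. Put
$$\hat f_v(x):=f_v(x-k_v)-Kx\quad(v\in U_0)\ ,\qquad \hat f_v(x):=f_v(x)+Kx\quad(v\in U_1)\ .$$
These functions have the required shapes. They strictly decrease on $U_0$ and strictly increase on $U_1$.
So an optimal subgraph of $H$ contains all edges of $H$ inside $U_0$ and none inside $U_1$.
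On such subgraphs the terms $\pm Kx$ have a constant sum, and the other terms add up to the
original cost of the edges between $U_0$ and $U_1$. Polynomially bounded values stay polynomially bounded.
\end{proof}

Our reductions produce orientation problems of one form. Each vertex $v$ gets a nonempty finite set of
integer {\em positions}. A convex vertex gets just one position $p_v$, and a {\em target} $D_v$.
A concave vertex gets a {\em charge} $\beta_v(p)$ for each of its positions $p$. For a positive integer $K$ we set
$$f_v(x):=p_vx+K|x-D_v|\quad(v\mbox{ convex})\ ,\qquad
f_v(x):=\min_p\,(px+\beta_v(p))\quad(v\mbox{ concave})\ .$$
A {\em placement} $p$ selects a position $p_v$ for each vertex. For an orientation $O$ with indegrees $x_v$,
the sum $\sum_vp_vx_v$ counts the position of the head of every arc once. Hence the optimal value is the
minimum of $\Psi(p)+\Pi(p,O)$ over all $p$ and $O$, where
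\begin{align*}
\Psi(p)&:=\sum_{\{u,v\}\in E(H)}\min\{p_u,p_v\}+\sum_{v\ {\rm concave}}\beta_v(p_v)\ ,\\
\Pi(p,O)&:=\sum_{(u,v)\in O}\max\{p_v-p_u,0\}+K\sum_{v\ {\rm convex}}|x_v-D_v|\ .
\end{align*}
Here $(u,v)$ is an arc from $u$ to $v$. We have $\Pi\geq0$, with equality exactly when no arc
points to a higher position and every convex vertex meets its target.

We reduce from the NP-complete {\em three-dimensional matching} problem \cite{GJ}. Its input consists of
disjoint sets $X_1,X_2,X_3$ of size $q\geq1$ and triples $\tau_1,\dots,\tau_N$, each having one element of each set.
A {\em solution} is a family of these triples that partitions $X_1\cup X_2\cup X_3$.
We may assume that every element lies in some triple, so $N\geq q$.
In both reductions, classes not mentioned are empty and all numbers are bounded by a polynomial in $N$.

In the first reduction, as in \cite{OnnH}, each element selects a triple and each triple must be selected zero or
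three times. Here this condition has to be imposed by convex and concave functions only.

\begin{lemma}\label{hard1}
The problem over a bipartite pattern is strongly NP-hard if some concave node $P$ has both a
concave neighbor $Q$ and a convex neighbor $Y$.
\end{lemma}

\begin{proof}
Since the pattern is bipartite, $Q$ and $Y$ are not adjacent. Let $K:=6N^2+1$, and for $t\in[N]$ let
$a_t:=3Kt$ and $b_t:=a_t+2$. The classes are as follows.
\begin{itemize}
\item Class $Y$ has, for each $t\in[N]$, a vertex $y_t$ with position $a_t+2K$ and target $3(N-t)$.
\item Class $P$ has $3N$ vertices. For each of the $3q$ elements there is an {\em element vertex}, whose
positions are the $a_t$ such that $\tau_t$ contains the element. The other $3(N-q)$ vertices are
{\em fillers}, with positions $b_1,\dots,b_N$. All vertices of $P$ have charges
$\beta(p):=-\sum_t(\min\{p,a_t\}+\min\{p,a_t+2K\})$.
\item Class $Q$ has, for each $t\in[N]$, a vertex $w_t$ with positions $a_t$ and $b_t$, whose charges are $0$ and
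$-6(N-t)-3$ respectively.
\end{itemize}
Given a placement, let $n_t$ be the number of vertices of $P$ placed at $b_t$ or higher.
For a position $p$ of such a vertex, $\min\{p,b_t\}-\min\{p,a_t\}=2$, and for the other vertices of $P$ this
difference is $0$. Therefore
$$\Psi=\sum_{t\,:\ w_t\mbox{\scriptsize\ is placed at }b_t}\big(2n_t-6(N-t)-3\big)\ \geq\ -6N^2\ .$$
We claim that the optimal value is at most $-3q$ if and only if there is a solution.

Suppose $\Psi+\Pi\leq-3q$. Then $\Pi<K$. The positions of $Y$ are at distance at least $K$ from those of $P$.
So every edge at $y_t$ points to its lower end, and $y_t$ meets its target. Thus exactly $3(N-t)$ vertices of $P$ lie
above $y_t$, and each pair $\{a_t,b_t\}$ holds exactly three vertices of $P$. Let $s_t\in\{0,1,2,3\}$ be the number
of element vertices at $a_t$. Then $n_t=3(N-t)+3-s_t$, and so
$$\Psi\ \geq\ \sum_t\min\{0,3-2s_t\}\ \geq\ -\sum_ts_t\ =\ -3q\ .$$
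The second inequality is strict if some $s_t$ is $1$ or $2$. Hence every $s_t$ is $0$ or $3$, and the triples with
$s_t=3$ form a solution.

Conversely, take a solution. If it contains $\tau_t$, place the three element vertices of $\tau_t$ at $a_t$ and place
$w_t$ at $b_t$. If not, place three fillers at $b_t$ and place $w_t$ at $a_t$. Direct each edge to an end of least position.
Then $\Pi=0$ and $\Psi=-3q$.
\end{proof}

\begin{lemma}\label{hard2}
The problem over a connected bipartite pattern is strongly NP-hard if no two concave nodes are
adjacent and some two concave nodes have different sets of neighbors.
\end{lemma}

\begin{proof}
Among the pairs of concave nodes with different sets of neighbors choose $P,Q$ at least distance, and let
$P,Z_1,\dots,Z_k,Q$ be a shortest path. It is an induced path and $k\geq1$. Each $Z_i$ is convex,
since otherwise it would form a closer such pair with $P$ or with $Q$. We also need a convex node $Y$ adjacent to
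$P$ and not to $Q$. If $k\geq2$ take $Y:=Z_1$. If $k=1$ then such a node exists after possibly exchanging $P$ and $Q$.

Identify $X_3$ with $[q]$, let $\gamma(t)$ be the element of $X_3$ in $\tau_t$, and order the triples so that $\gamma$
is nondecreasing. Call $t$ {\em final} if $t=N$ or $\gamma(t+1)>\gamma(t)$.

Class $P$ has one vertex for each element of $X_1$. Class $Q$ has $\nu-1$ vertices for each element of $X_2$,
where $\nu$ is the number of triples containing that element. The positions of any of these vertices are the numbers $3t$ such that
$\tau_t$ contains its element. Altogether $P$ and $Q$ have $N$ vertices. Given a placement, let $\alpha_t$ and $\alpha'_t$ be the
numbers of vertices of $P$ and of $Q$ placed strictly above $3t$. Consider the conditions
\begin{equation}\label{counts}
\alpha_t+\alpha'_t=N-t\quad\mbox{for all }t\in[N]\ ,\qquad\quad\alpha_t=q-\gamma(t)\quad\mbox{for all final }t\ .
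\end{equation}
The first says that each position $3t$ holds exactly one vertex. In that case the triples
occupied by $P$ cover each element of $X_1$ once. They also cover each element of $X_2$ once, because $Q$ occupies
all but one of the triples containing it. The second condition says that they cover each element of $X_3$ once.
Conversely, given a solution, we can place $P$ on its triples and $Q$ on the others. So there is a solution
if and only if some placement satisfies \eqref{counts}.

We now add convex vertices which test \eqref{counts}. For each final $t$ put a vertex $y_t$ in class $Y$ at position $3t+2$.
For each $t\in[N]$ and $i\in[k]$ put a vertex $z_{t,i}$ in class $Z_i$ at position $3t+1$. In any placement, the only edges whose ends
have equal positions are those of the paths $z_{t,1},\dots,z_{t,k}$. For a convex vertex $v$ let $h(v)$ be the
number of its convex neighbors of higher position, which does not depend on the placement. The targets are
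\begin{align*}
D_{y_t}&:=h(y_t)+q-\gamma(t)\ ,\\
D_{z_{t,i}}&:=h(z_{t,i})+{\bf1}_{i<k}+{\bf1}_{i=1}\,(q-\gamma(t))+{\bf1}_{i=k}\,(N-t-q+\gamma(t))\ .
\end{align*}
Take $K:=1$. Give each concave vertex $v$ the charges $\beta_v(p):=-\sum_u\min\{p,p_u\}$, where $u$ runs over the neighbors
of $v$, all of which are convex. Then $\Psi$ is a known constant. It remains to show that a placement has an
orientation with $\Pi=0$ if and only if it satisfies \eqref{counts}.

Suppose $\Pi=0$. Then $y_t$ has indegree $h(y_t)+\alpha_t$, and the indegrees of $z_{t,1},\dots,z_{t,k}$ add up to
$\sum_ih(z_{t,i})+(k-1)+\alpha_t+\alpha'_t$. Comparing with the targets gives \eqref{counts}.

Suppose \eqref{counts} holds. Then $\alpha_t$ is $q-\gamma(t)$ or $q-\gamma(t)+1$ for every $t$. Direct each edge with ends at different
positions to its lower end. Now each $y_t$ meets its target. If $\alpha_t=q-\gamma(t)$, direct the $t$-th path from $z_{t,k}$ to
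$z_{t,1}$, and all its targets are met. Otherwise $z_{t,1}$ receives one more arc from $P$, and $z_{t,k}$ one fewer
from $Q$, than in the former case. Directing the path from $z_{t,1}$ to $z_{t,k}$ compensates for both changes, and
when $k=1$ they cancel by themselves. So $\Pi=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dichotomy} and of Theorem \ref{main}, part 2]
Let $\Gamma$ be a connected pattern in none of the three listed cases, so that both labels occur.
If $\Gamma$ is not bipartite then $\Gamma'$ is connected and bipartite, has both labels, and has concave nodes
on both sides. By Lemma \ref{cover} we may therefore assume that $\Gamma$ is bipartite and has two
concave nodes with different sets of neighbors. If no two concave nodes are adjacent, apply Lemma \ref{hard2}.
Otherwise the subgraph induced by the concave nodes has a component containing an edge. Since $\Gamma$ is connected and has a convex node,
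some node of this component has a convex neighbor, and Lemma \ref{hard1} applies.

Finally, the graph built in Lemma \ref{hard1} is complete bipartite, with the concave class $P$ on one side and
$Q$ and $Y$ on the other. Taking $P$ as the rows gives part 2 of Theorem \ref{main}.
\end{proof}

In Lemma \ref{hard2} the targets may as well be imposed as constraints. The case $k=1$ then shows that
column sum optimization with concave functions becomes strongly NP-hard as soon as one rectangular block of entries
is required to be zero.

\section{Proof of the equivalence with exact matching}

The {\em conjugate} of $(r_1,\dots,r_m)$ is the tuple $d=(d_1,\dots,d_n)$ with $d_k:=|\{i:r_i\geq k\}|$.
We need Ryser's majorization condition \cite{Rys}, in the geometric form given by Rado's theorem, see \cite{MOA}.

\begin{proposition}[\cite{MOA,Rys}]\label{ryser}
The tuple of column sums of a $(0,1)$-matrix is a convex combination of permutations of the
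conjugate of its tuple of row sums.
\end{proposition}

For $k\in[n]$ and $0\leq x\leq m$, let $\sigma_k(x)$ be the sum of the $x$ smallest among the $m$ numbers
$g_i(k)-g_i(k-1)$, $i\in[m]$.

\begin{lemma}\label{slots}
Let all $g_i$ be convex, all $f_j$ concave, and $0\leq e\leq mn$. The least cost of a matrix with $e$ ones is
\begin{equation}\label{slotformula}
\sum_{i=1}^mg_i(0)+\min\ \sum_{j=1}^n\big(f_j(x_j)+\sigma_{\pi(j)}(x_j)\big)\ ,
\end{equation}
where the minimum is over permutations $\pi$ of $[n]$ and $x\in\{0,\dots,m\}^n$ with $\sum_jx_j=e$.
An optimal matrix and an optimal pair $(\pi,x)$ can be obtained from one another in polynomial time.
\end{lemma}

\begin{proof}
Given $(\pi,x)$, put the ones of column $j$ in $x_j$ rows whose increments make up $\sigma_{\pi(j)}(x_j)$.
If row $i$ receives $r$ ones, it contributes to $\sum_j\sigma_{\pi(j)}(x_j)$ the increments of $g_i$ at $r$ distinct
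points. By convexity these add up to at least $g_i(r)-g_i(0)$. So this matrix, which has $e$ ones, costs at most the
value of $(\pi,x)$ in \eqref{slotformula}.

Conversely, let a matrix with $e$ ones have row sums $r$ and column sums $c$, and let $d$ be the conjugate of $r$.
The piecewise linear extension of $\sum_jf_j$ is concave. So by Proposition \ref{ryser} some permutation $\pi$
satisfies $\sum_jf_j(d_{\pi(j)})\leq\sum_jf_j(c_j)$, and one is found by solving an assignment problem. Moreover,
$$\sum_i\big(g_i(r_i)-g_i(0)\big)=\sum_{k=1}^n\ \sum_{i:\,r_i\geq k}\big(g_i(k)-g_i(k-1)\big)\ \geq\ \sum_{k=1}^n\sigma_k(d_k)\ .$$
Thus $x_j:=d_{\pi(j)}$ gives a pair with $\sum_jx_j=e$ whose value is at most the cost of the matrix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
We first reduce the matrix problem to matching. Take vertices $u_1,\dots,u_n$ and $v_1,\dots,v_n$.
For all $j,k\in[n]$ and $0\leq x\leq m$, join $u_j$ to $v_k$ by a new path with edges numbered $0,1,\dots,2x$.
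Edge $0$ has weight $f_j(x)+\sigma_k(x)$ and the others have weight $0$. Edges $2,4,\dots,2x$ are red and the others are blue.
The graph is bipartite. On each path, a perfect matching takes either all odd edges or all even edges.
In the first case it covers neither end, and gets no weight and no red edge. In the second it covers both ends,
and gets weight $f_j(x)+\sigma_k(x)$ and $x$ red edges. So perfect matchings with $e$ red edges
correspond to the pairs $(\pi,x)$ of Lemma \ref{slots}, and their weight is the sum minimized in \eqref{slotformula}.

Suppose the function values are polynomially bounded. Adding a constant to all weights makes them nonnegative and
polynomially bounded. Let $K$ exceed the number of vertices and $e$. Replace an edge of weight $w$ by a path as above,
with $Kw+1$ red edges if it was red and $Kw$ red edges if it was blue. A perfect matching of weight $s$ with $e$ red edges becomes one
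with $Ks+e$ red edges, and conversely. Unweighted exact matching is solvable in randomized polynomial time
\cite{MVV}, and only polynomially many $s$ need to be tried. This proves the second statement.

\vskip.2cm
For the opposite reduction, take a bipartite graph whose sides are two copies of $[n]$, and let $0\leq\kappa\leq n$.
After adding a constant, the weights $w_{j,k}$ lie in $\{0,\dots,\omega\}$. Put
$$K:=n\omega+1\ ,\qquad m:=2n-1\ ,\qquad e:=n(n-1)+\kappa\ .$$
The sets $I_k:=\{2(n-k),\,2(n-k)+1\}$, $k\in[n]$, partition $\{0,\dots,m\}$. For $x\in I_k$ let $a_j(x):=w_{j,k}$ if
$(j,k)$ is a blue edge and $x$ is even, or $(j,k)$ is a red edge and $x$ is odd. In all other cases let $a_j(x):=K$. Define
$$f_j(x):=a_j(x)-Kx^2\ ,\qquad g_i(0):=0\ ,\qquad g_i(k)-g_i(k-1):=K(2i-1)+K\sgn\big(i-2(n-k)-1\big)\ .$$
Since $0\leq a_j\leq K$, the second differences of $a_j$ are at most $2K$, so $f_j$ is concave.
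The increments of $g_i$ are nondecreasing in $k$, so $g_i$ is convex. They also increase with $i$, and summing them over $i\leq x$ gives
$$\sigma_k(x)=Kx^2+K\dist(x,I_k)-2K(n-k)\ .$$
Hence the value of a pair $(\pi,x)$ in \eqref{slotformula} is $-Kn(n-1)$ plus
$$\sum_{j=1}^n\big(a_j(x_j)+K\dist(x_j,I_{\pi(j)})\big)\ .$$
This sum is less than $K$ exactly when, for every $j$, the pair $(j,\pi(j))$ is an edge and $x_j$ is the element of
$I_{\pi(j)}$ whose parity matches its color. In that case the sum is the weight of the perfect matching $\pi$,
and $\sum_jx_j-n(n-1)$ is its number of red edges. So by Lemma \ref{slots}, an optimal matrix with $e$ ones yields
a lightest perfect matching with $\kappa$ red edges, or shows that there is none.
\end{proof}

\end{document}
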